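# The Symmetry That Orbital Branching Cannot Remove: Sharp Bounds for Matrices and Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the columns of a 0/1 matrix of variables are interchangeable, modified orbital branching with a suitable branching rule generates each solution exactly once up to symmetry. We ask what the best branching rule achieves when the rows are interchangeable too. We consider the enumeration of all $m\times n$ matrices, $m\le n$, by original or modified orbital branching, without orbital fixing or isomorphism pruning. Orbits may come from any group of row and column permutations that preserves the current fixings. We prove that the least possible average number of copies generated per isomorphism class is $2^{\log m\log n+O(\log n\log\log n)}$. For graphs on $n$ vertices it is $2^{\frac12\log^2 n+O(\log n\log\log n)}$. The lower bounds hold for almost every individual matrix or graph. The upper bounds are attained by explicit rules that use only the original disjunction.

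## 1 Introduction

Symmetry causes branch-and-bound to generate many equivalent solutions. Isomorphism pruning [13] removes all of them at the price of a group-theoretic test at each node. Orbital branching [16] instead strengthens the branching disjunction using the symmetries of the current node, and may leave duplicates. Ostrowski, Anjos and Vannelli [15] introduced a more balanced disjunction, called modified orbital branching. For matrices with interchangeable columns, they showed that the number of duplicates depends on the branching rule, and that their minimum row-index rule leaves none. Orbitopal fixing also handles this group completely [3], and [7] places several such methods in one framework.

In many models, such as those for designs and codes, both rows and columns are interchangeable. This case is listed as a direction for further work in [11], and it has mostly been studied through static constraints. Sorting both rows and columns lexicographically [9] can leave $n!$ copies of a specially constructed $2n\times 2n$ matrix [12]. A polynomial-time construction of complete symmetry-breaking constraints would put graph isomorphism in coNP [1]. For graphs, incomplete methods are compared by their *redundancy ratio* [10], the average number of copies left per isomorphism class. This ratio has been computed or estimated for particular constraints on up to 25 vertices [5]. None of these results determines what orbital branching can achieve with the best possible rule.

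We answer this question asymptotically. Let $R(m,n)$ be the least redundancy ratio of an orbital branching tree that enumerates the $m\times n$ 0/1 matrices. At each node the tree may use either disjunction, on any orbit of any group of row and column permutations that preserves the fixings. Variables are fixed only by branching. With logarithms to base 2, we prove that
$$\log R(m,n)=\log m\,\log n+O(\log n\log\log n)\qquad(1\le m\le n,\ n\ge4). \tag{1}$$
For square matrices, the minimum row-index rule leaves on the order of $n!$ copies per class. By (1), a better rule leaves $n^{(1+o(1))\log n}$, and no rule improves the leading term of the exponent, however much computation is spent choosing it. The modified disjunction does not improve this term either.

The lower bound is the main contribution. Its source is that a tree must pick its first rows and columns arbitrarily from large sets of indistinguishable ones. The difficulty is that symmetry can reappear further down the tree, as observed in [15, Section 4.3], so an arbitrary choice may later be undone. We show that, for a typical matrix, all the symmetries along an entire path move only a sparse set of the fixed entries. The leaf therefore remembers the early choices almost exactly.

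Section 2 defines the trees. Section 3 gives the branching rule, and Section 4 proves the matching lower bound. Section 5 treats graphs, and Section 6 concludes.

## 2 Row and Column Symmetry and Orbital Branching

### 2.1 Background on Row and Column Symmetry

Throughout, $m\le n$, $n\ge 4$ and $L=\lceil\log n\rceil$. All implied constants are absolute. A *line* is a row or a column. A row and a column *cross* in a *cell*, and we write $uv$ for the cell on lines $u$ and $v$. A set $U$ of lines *spans* the cells with both lines in $U$, and *covers* the cells with at least one line in $U$.

The group $G=S^m\times S^n$ acts on lines, cells and 0/1 matrices. Its orbits on matrices are the *isomorphism classes*. Their number $N(m,n)$ is at least $2^{mn}/(m!\,n!)$. We need a standard estimate in the other direction.

**Lemma 2.1** *Let $m\ge4L+4$. A uniformly random matrix has a nontrivial stabilizer with probability at most $6n2^{-m/4}$, and $N(m,n)\le4\cdot2^{mn}/(m!\,n!)$.*

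**Proof:** At most $n^{i+j}$ elements of $G$ move exactly $i$ rows and $j$ columns. Each moves at least $(i+j)m/2$ cells, so it preserves a random matrix with probability at most $2^{-(i+j)m/4}$. Put $x=n2^{-m/4}\le1/2$. The sum of these probabilities over the nonidentity elements is at most $(1-x)^{-2}-1\le6x\le3$. The second claim follows from Burnside's lemma. □

### 2.2 Orbital Branching Trees

A node $a$ is a partial matrix, in which some cells are fixed to 0 or 1 and the others are free. We use the following notation.

- $\operatorname{fix}(a)$ is the set of fixed cells.
- $\operatorname{stab}(a)$ is the subgroup of $G$ that preserves the partial matrix.
- $\operatorname{mov}(a)$ is the set of cells of $\operatorname{fix}(a)$ that are moved by some element of $\operatorname{stab}(a)$.

An *orbital branching* at $a$ consists of a subgroup $\Gamma\le\operatorname{stab}(a)$, an orbit $O$ of $\Gamma$ on the free cells, and sets $B_0,B_1\subseteq O$ with
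$$|B_0|+|B_1|=|O|+1. \tag{2}$$
We require that one of the two sets is a singleton, or that $\Gamma$ induces all permutations of $O$. For $\varepsilon\in\{0,1\}$, child $\varepsilon$ fixes the cells of $B_\varepsilon$ to $\varepsilon$.

The case $|B_1|=1$ is the original disjunction of [16]. The case in which $\Gamma$ induces all permutations is the modified disjunction of [15]. Trivial $\Gamma$ gives ordinary variable branching. Two properties hold in all cases.

- **(P1)** $\Gamma$ can map $B_\varepsilon$ onto any subset of $O$ of the same size.
- **(P2)** If $|B_\varepsilon|\ge2$, then $B_\varepsilon\subseteq\operatorname{mov}(a')$, where $a'$ is child $\varepsilon$.

For (P2), note that $B_\varepsilon=O$ or $\Gamma$ induces all permutations of $O$. Either way, the elements of $\Gamma$ that preserve $B_\varepsilon$ act transitively on it, and they lie in $\operatorname{stab}(a')$.

An *orbital branching tree* has no fixed cells at its root, an orbital branching at each internal node, and no free cells at its leaves. Its leaves are distinct matrices, because $B_0\cap B_1\ne\emptyset$. Every matrix is isomorphic to a leaf, as Section 4.1 shows. The *redundancy ratio* of the tree is its number of leaves divided by $N(m,n)$, and $R(m,n)$ is the minimum over all such trees.

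**Example 2.1** *For $2\times2$ matrices, branch first on the orbit of all four cells. One child is the zero matrix. In the other, $x_{11}=1$, and we branch on $x_{12}$. When $x_{12}=1$ the column swap reappears, and three leaves suffice. When $x_{12}=0$, ordinary branching gives four leaves. This makes eight leaves for seven classes, the duplicates being*
$$\begin{pmatrix}1&1\\1&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

## 3 A Line-by-Line Branching Rule

Our rule *processes* one line at a time. Between rounds, the fixed cells are exactly those on processed lines. Two unprocessed parallel lines are *twins* if they agree on all processed lines.

To process a line $v$, take in turn each twin class $B$ of lines crossing $v$. While some cells $uv$ with $u\in B$ are free, apply the original disjunction to the set of these cells, with $\Gamma$ the symmetric group on the corresponding lines $u$. This yields one descendant for each possible number $d_B\in\{0,\ldots,|B|\}$ of ones. The only group computation needed is the detection of twins.

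Processing all rows first gives one leaf for each multiset of columns, as in [15, Theorem 4.1]. We use that order when $m<3L$. Otherwise, put $\alpha=\max\{0,\lfloor\log(n/L^7)\rfloor\}$ and use four phases:

1. process $\alpha$ rows;
2. process $2L$ columns;
3. process the remaining rows;
4. process the remaining columns.

The last phase involves no branching and is included only for the count. Refining classes line by line is also the basis of the graph compression scheme of Choi and Szpankowski [4]. That logarithmically many random coordinates distinguish all remaining lines is familiar from [2].

**Theorem 3.1** *This rule has redundancy ratio at most $2^{\log m\log n+O(\log n\log\log n)}$.*

**Proof:** We may assume that $n$ is large. If $m<3L$, the ratio is at most $m!=2^{O(L\log L)}$. So let $m\ge3L$.

Give a state $a$ between rounds the weight
$$w(a)=2^{\#\text{free cells}}\Big/\prod_B|B|!,$$
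where the product is over all twin classes. The initial weight is $2^{mn}/(m!\,n!)$, and every final state has weight 1. If the next line comes from a class of size $s$, the successor with counts $(d_B)$ has weight
$$w(a)\cdot s\cdot\prod_B2^{-|B|}\binom{|B|}{d_B},$$
where $B$ runs over the crossing classes. The last product is the probability that independent fair bits produce these counts. Hence the number of leaves is
$$\frac{2^{mn}}{m!\,n!}\;\mathbb E\,[s_1s_2\cdots s_{m+n}]. \tag{3}$$
Here $s_t$ is the size of the class used in round $t$ of the following experiment. Each round gives a fresh fair bit to every crossing line, and the twin classes are the sets of unprocessed parallel lines with equal bit strings.

Phase 1 contributes at most $m^\alpha$ to the product in (3). Phase 2 contributes at most $\mu^{2L}$, where $\mu$ is the largest multiplicity among the $n$ column strings from phase 1. By the Chernoff bound, $\mu\le2n2^{-\alpha}\le4L^7$ except with probability at most $n\exp(-L^7/3)$. Since always $\mu\le n$, we get $\mathbb E\mu^{2L}=2^{O(L\log L)}$.

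Phase 3 contributes at most the number of row permutations that preserve the strings from phase 2. Phase 4 contributes at most the number of column permutations that preserve the strings from phase 3. For $k\le n$ independent strings of length $q\ge2L$, the expected number of such permutations is
$$\prod_{i<k}(1+i2^{-q})\le2. \tag{4}$$
The bounds for phases 2, 3 and 4 depend on disjoint sets of bits. The expectation in (3) is therefore at most $m^\alpha2^{O(L\log L)}$, and the theorem follows from $N(m,n)\ge2^{mn}/(m!\,n!)$. □

## 4 A Lower Bound for Every Branching Rule

**Theorem 4.1** *There is an absolute constant $c$ with the following property. For every orbital branching tree and every integer $\Lambda\ge L$, all but a fraction $2^{-\Lambda}$ of the $m\times n$ matrices are isomorphic to at least*
$$2^{\log m\log n-c\log n\log\Lambda}$$
*leaves.*

If $n$ is bounded or $m<2\Lambda^7$, a large enough $c$ makes this bound at most 1. We therefore assume that $n$ is large and $m\ge2\Lambda^7$. Fix the tree, and put
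$$\alpha=\lfloor\log(n/\Lambda^7)\rfloor,\qquad\beta=\lfloor\log(m/\Lambda^7)\rfloor,\qquad Q=\Lambda^5.$$

We will send every matrix to an isomorphic leaf. We then show that each leaf receives at most $m!\,n!\,2^{-\alpha\beta+O(L\log\Lambda)}$ typical matrices.

### 4.1 Following a Matrix down the Tree

The *descent* of a matrix $X$ produces a path $a_0,\ldots,a_T$ from the root to a leaf, together with elements $g_0,\ldots,g_T\in G$. At every stage, $X$ agrees with the partial matrix $P_t=g_t(a_t)$. We start with $g_0$ equal to the identity.

In step $t$, let $(\Gamma,O,B_0,B_1)$ be the branching at $a_{t-1}$. *Read* the entries of $X$ in $g_{t-1}(O)$, in row-major order, until $|B_\varepsilon|$ entries of some value $\varepsilon$ have been read in this step. By (2) this always happens, and
$$\varepsilon=1\iff X\text{ has at least }|B_1|\text{ ones in }g_{t-1}(O). \tag{5}$$
Call $\varepsilon$ the *outcome* of the step, and call these $|B_\varepsilon|$ cells *kept*. By (P1), there is $h\in\Gamma$ such that $g_{t-1}h(B_\varepsilon)$ is the set of kept cells. Take the first such $h$ in a fixed order, put $g_t=g_{t-1}h$, and let $a_t$ be child $\varepsilon$.

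Thus $P_t$ is $P_{t-1}$ together with the kept cells, and $X=g_T(a_T)$. The next cell to be read depends only on the values read so far.

A cell that is not kept will be read again in a later step. Number the *first reads* of cells $1,\ldots,mn$ in chronological order, and let $d_t$ be the number of first reads in steps $1,\ldots,t$. A first read is a *hit* if the cell is kept in that same step, that is, if its value equals the outcome.

### 4.2 Typical Descents

In this subsection $X$ is uniformly random.

A *test* is a set of one or two cells together with an interval of integers. Its *lead* is whichever of its cells is read first. The test is *active* if the number of the lead's first read lies in the interval. It is *$\varepsilon$-risky* if the lead has value $\varepsilon$ and the other cell, if any, has value $1-\varepsilon$. It *fails* if it is active and $\varepsilon$-risky, where $\varepsilon$ is the outcome of the step in which its lead is first read.

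**Lemma 4.1** *For a fixed family of tests on pairwise disjoint sets of cells, the probability that at least $N$ tests are active and none fails is at most $2^{-N/20}$.*

**Proof:** Expose entries as the descent reads them, and expose all entries of a test when its lead is read. At any moment, the unexposed entries are independent fair bits.

Consider one step, conditioned on everything exposed before it. Let $r$ count the active tests whose leads are first read in this step, and let $E$ be the event that none of them fails. With $\lambda=1.04$, we claim that
$$\mathbb E[\lambda^r\mathbf 1_E]\le1. \tag{6}$$
The random variable equals 1 when $r=0$. We may therefore condition further on reaching the moment just before the lead of the first such test $p$ is read.

Fix all entries outside $p$. Changing $p$ from 0-risky to 1-risky does not decrease the number of ones in the orbit being read, because the lead lies in that orbit. By (5), the outcome cannot be 1 in the first case and 0 in the second. So $p$ fails for at least one of its at most four equally likely assignments, and $\Pr(E)\le3/4$.

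For each $\varepsilon$, every newly exposed test is $\varepsilon$-risky with conditional probability at least $1/4$. On $E$, there is an $\varepsilon$ for which none of the $r$ tests is $\varepsilon$-risky. Thus $\Pr(E,\ r\ge j)\le2(3/4)^j$. The conditional expectation is at most
$$\frac{3\lambda}{4}+2\sum_{j\ge2}(\lambda^j-\lambda^{j-1})\Big(\frac34\Big)^j<0.78+0.22=1,$$
which proves (6).

The product of these random variables over all steps has expectation at most 1. Markov's inequality and $\lambda^{20}>2$ complete the proof. □

We next control all the symmetries that occur during the descent. Put
$$M=\bigcup_{t=0}^T\operatorname{mov}(P_t).$$

**Lemma 4.2** *There is an absolute constant $C_1$ such that, with probability $1-O(2^{-2\Lambda})$, every set $U$ of lines spans at most $C_1\Lambda^2|U|$ cells of $M$.*

**Proof:** We associate two kinds of families of tests with a nonempty set $U$.

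(a) Choose an injective map $\sigma$ on $U$ taking rows to rows and columns to columns, and an integer $0\le d\le mn$. Take the pairs $\{e,\sigma(e)\}$, where $e$ is spanned by $U$ and $\sigma(e)\ne e$, each with interval $[1,d]$. A cell lies in at most two pairs. Split the pairs, in a fixed way, into three families of disjoint pairs.

(b) Choose integers $\ell(u)\in[0,mn]$ for $u\in U$, and a set $W\subseteq U$. For each $v\in W$, choose a parallel line $f(v)\ne v$ and an integer $d(v)\in[0,mn]$. Take the pairs $\{uv,uf(v)\}$ with interval $[1,d(v)]$, where $v\in W$, $u\in U$ crosses $v$, and $\ell(u)<\ell(v)$. Retain this family only if its pairs are disjoint.

There are $n^{O(s)}$ families in total for the sets $U$ of size $s$. By Lemma 4.1 and a union bound, there is a constant $C$ such that the following holds except with probability $2^{-2\Lambda}$:

(7) Every family associated with any $U$ has a failing test or has at most $C\Lambda|U|$ active tests.

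Put $k=6\Lambda$. Except with probability $2n^{2k}2^{-k(k-1)}\le2^{-2\Lambda}$, we also have:

(8) No $k$ parallel lines of $X$ agree on $k$ crossing lines.

Assume (7) and (8), and fix $U$. For each line $v$, let $\ell(v)$ be the last $t$ for which $\operatorname{stab}(P_t)$ moves $v$. It exists because $\operatorname{stab}(P_0)=G$. Every cell $uv\in M$ is fixed in $P_{\max\{\ell(u),\ell(v)\}}$. We count the cells of $M$ spanned by $U$ in two groups.

*Cells with $\ell(u)=\ell(v)$.* Let $U_t=\{v\in U:\ell(v)=t\}$. For $\sigma\in\operatorname{stab}(P_t)$, consider the families (a) for $U_t$, $\sigma$ and $d=d_t$. If either of $e$ and $\sigma(e)$ is fixed in $P_t$, then both are fixed to the same value, so no test fails. By (7), $\sigma$ moves at most $6C\Lambda|U_t|$ of the cells of $\operatorname{fix}(P_t)$ spanned by $U_t$.

Each such cell is moved by at least half of the elements of $\operatorname{stab}(P_t)$, since its stabilizer is a proper subgroup. Averaging over $\sigma$ and summing over $t$ bounds this group by $12C\Lambda|U|$.

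*Cells with $\ell(u)<\ell(v)$.* Say that $v$ *owns* such a cell. For each $v$, choose an element of $\operatorname{stab}(P_{\ell(v)})$ that moves $v$, and let $f(v)$ be the image of $v$. Then $\ell(f(v))\ge\ell(v)$. The chosen element leaves in place every line $u$ with $\ell(u)<\ell(v)$. Hence, for such $u$ crossing $v$:

(9) If either of $uv$ and $uf(v)$ is fixed in $P_{\ell(v)}$, then both are fixed to the same value.

Call $v$ *heavy* if it owns at least $k$ cells. We claim that fewer than $k$ heavy lines share any value of $f$. Otherwise take heavy lines $v_1,\ldots,v_k$ with $f(v_i)=w$ and $\ell(v_1)$ least, and take cells $u_1v_1,\ldots,u_kv_1$ owned by $v_1$. By (9), each $u_jw$ is fixed in $P_{\ell(v_1)}$, and hence in every $P_{\ell(v_i)}$. By (9) again, $X(u_jv_i)=X(u_jw)$ for all $i$ and $j$, contradicting (8).

It follows that each pair $\{v,f(v)\}$ with $v$ heavy meets at most $2k-2$ others. We can therefore split the heavy lines into $2k$ sets $W$, within each of which these pairs are disjoint.

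For each $W$, form the family (b) with $d(v)=d_{\ell(v)}$. Its tests are disjoint: either cell of a test determines $u$ as its line of smaller $\ell$, and its other line then determines $v$. No test fails, by (9). Each cell owned by a line of $W$ gives an active test, so by (7) there are at most $C\Lambda|U|$ such cells.

Lines that are not heavy own at most $k|U|$ cells in total. This group therefore has at most $(k+2kC\Lambda)|U|$ cells. □

Call $X$ *good* if it has the following four properties, where $C_2$ is a sufficiently large absolute constant.

- **(G1)** $X$ has trivial stabilizer.
- **(G2)** For any $i\le\alpha$ rows and any prescribed values on them, at least $\frac34n2^{-i}$ columns have these values. For any $j\le\beta$ columns and any prescribed values on them, at least $\frac34m2^{-j}$ rows have these values.
- **(G3)** For any set $Z$ of at most $2L$ lines, list in order the first reads of the cells not covered by $Z$. Any $C_2\Lambda^2$ consecutive members of this list include a hit.
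- **(G4)** The conclusion of Lemma 4.2 holds.

**Lemma 4.3** *All but a fraction $2^{-\Lambda-1}$ of the matrices are good.*

**Proof:** Each property fails with probability $O(2^{-2\Lambda})$. For (G1) and (G4), use Lemmas 2.1 and 4.2. Property (G2) consists of $2^{O(L^2)}$ conditions, each failing with probability at most $\exp(-\Lambda^7/32)$ by the Chernoff bound. For (G3), apply Lemma 4.1 to the single cells not covered by $Z$, all with the same interval. There are $2^{O(L^2)}$ choices of $Z$ and the interval. □

### 4.3 What the Leaf Remembers

Fix a leaf $z$ that is reached by some good matrix, and let $a_0,\ldots,a_T=z$ be its path. Let $t_0$ be the first $t$ for which $\operatorname{fix}(a_t)$ cannot be covered by $2Q$ lines. It exists because $m>2Q$. Define
$$S=\operatorname{fix}(a_{t_0})\cup\bigcup_{t\ge t_0}\operatorname{mov}(a_t).$$
This set depends only on $z$. We regard it as a graph whose vertices are the lines.

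**Lemma 4.4** *For every $X$ whose descent ends at $z$, we have $\operatorname{fix}(P_{t_0})\subseteq g_T(S)$. Moreover, $S$ has an acyclic orientation with all outdegrees at most $6Q$.*

**Proof:** For $t\ge t_0$, let
$$S_t=\operatorname{fix}(a_{t_0})\cup\bigcup_{t_0\le s\le t}\operatorname{mov}(a_s).$$
Since $\operatorname{mov}(a_t)\subseteq S_t\subseteq\operatorname{fix}(a_t)$, the set $S_t$ is invariant under $\operatorname{stab}(a_t)$. Hence $g_{t+1}(S_t)=g_t(S_t)$, and induction gives
$$g_T(S)=\operatorname{fix}(P_{t_0})\cup\bigcup_{t\ge t_0}\operatorname{mov}(P_t).$$
This proves the first claim.

Now take $X$ good. The set $\operatorname{fix}(P_{t_0-1})$ is covered by $2Q$ lines. By (P2), step $t_0$ keeps either a single cell or only cells of $M$. By (G4), any set $U$ therefore spans at most $(2Q+1+C_1\Lambda^2)|U|\le3Q|U|$ cells of $g_T(S)$, and the same holds for $S$. Repeatedly delete a vertex of degree at most $6Q$, directing its remaining edges away from it. □

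Fix one such orientation, depending only on $z$. Let $X$ be any good matrix whose descent ends at $z$. The *name* of a line $v$ of $X$ is the line $g_T^{-1}(v)$ of $z$. By Lemma 4.4, every hit in steps $1,\ldots,t_0$ inherits a *tail* and a *head*. Given the name of its tail, there are at most $6Q$ possible names for its head.

Go through the first reads in these steps in order. Call a first read *special* if neither of its lines is yet saturated. A line becomes *saturated* once it has been the head of $2L$ special hits. *Stop* as soon as the heads of special hits include $\alpha$ rows or $\beta$ columns. Let $K$ be the set of these heads, so that $|K|<2L$.

**Lemma 4.5** *The stop occurs by the end of step $t_0$, after at most $Q$ special reads.*

**Proof:** Up to the stop or the end of step $t_0$, whichever comes first, there are fewer than $2L$ heads. Hence there are at most $4L^2$ special hits. The set of saturated lines changes only at special hits, so (G3) bounds the number of special reads by $(4L^2+1)C_2\Lambda^2\le Q$.

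The cells read so far are covered by the saturated lines together with one line for each special read. This makes at most $2Q$ lines. By the choice of $t_0$, step $t_0$ cannot end without the stop having occurred. □

The *key* of a line $v\in K$ is the first special hit with head $v$ and tail outside $K$, if there is one by the stop. Otherwise it is the first special hit with head $v$. A saturated line has been the head of $2L>|K|$ special hits with distinct tails. Consequently:

(10) By the time a line is saturated, its key has occurred and has its tail outside $K$.

### 4.4 Guessing a Matrix from Its Leaf

The next proof is an encoding argument in the sense of [14], phrased in terms of guessing.

**Lemma 4.6** *At most $m!\,n!\,2^{-\alpha\beta+O(L\log\Lambda)}$ good matrices have descents ending at $z$.*

**Proof:** We describe a randomized procedure that knows only the tree, the leaf $z$ and the orientation of $S$. We show that it outputs each good $X$ ending at $z$ with probability at least $2^{\alpha\beta-O(L\log\Lambda)}/(m!\,n!)$. The lemma follows because these probabilities sum to at most 1. Fix such an $X$. We need only describe the procedure while all its guesses are correct for $X$.

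*Advice.* The procedure first guesses a list with one record for each $v\in K$. The record says whether $v$ is a row or a column, and gives three positions in the sequence of special reads:

- the first special read on $v$;
- the key of $v$;
- the read at which $v$ becomes saturated, or 0 if there is none.

By Lemma 4.5, a uniform guess among $2^{O(L\log\Lambda)}$ lists suffices.

*State.* Each line is *untouched*, *waiting* or *named*. Initially all lines are untouched, and only lines of $K$ ever wait. A named line of $K$ is called *open*. The procedure knows the names of all named lines and all entries of $X$ on open lines.

The *type* of a line of $X$ records whether it is a row or a column, and its entries on the open lines crossing it. Lines of $z$ have types too, defined through the names of the open lines. A line and its name have the same type. The procedure uses two operations.

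*Meeting an untouched line.* If the advice says that the line is in $K$, it becomes waiting. Otherwise its name is guessed uniformly among the unused names of its type.

*Opening a waiting line $v$.* This operation requires the tail of the key of $v$ to be named. Guess the name of $v$ uniformly among the outneighbours of the tail's name. Then obtain the entries on $v$ as follows.

- Entries at named lines are copied from $z$.
- Entries at waiting lines, if not yet known, are guessed by fair coins.
- For each type of untouched line crossing $v$, the number of these lines having a one on $v$ is now known. It is the corresponding count among the unused names in $z$, minus the count among the waiting lines. Guess uniformly a subset of this size to carry the ones.

*Simulation.* The procedure runs the descent up to the stop. It knows the outcome of each step from the path to $z$, and it knows from the advice which first reads are special. (The stop is marked by one further position in the advice.) Repeated reads need no new information. A first read that is not special lies on a saturated line, which is open by (10) and case 3 below, so its value is known.

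At a special read, the procedure first meets whichever of the two lines are untouched. Then one of three cases applies.

1. One line is open, or both are named. The value is known.
2. Both lines are waiting. The value is guessed by a fair coin.
3. One line $v$ is waiting and the other is outside $K$. If this read is the key of $v$, the procedure opens $v$. Otherwise it takes the value opposite to the outcome of the step.

Case 3 gives the correct value. Indeed, a hit here must have head $v$, since all heads lie in $K$, and the first such hit is the key of $v$.

*Completion.* At the stop, every line still waiting has a key with tail in $K$. Since the orientation is acyclic, these lines can be opened one at a time, tails before heads. Finally, guess the names of all untouched lines by a uniform type-preserving bijection to the unused names. The names and $z$ determine the output $X$.

*Probability of success.* Let $p$ be the probability that all guesses so far are correct, given correct advice. Let
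$$\Phi=\prod_{\text{types }\tau}(\text{number of untouched lines of type }\tau)!.$$
Initially $p/\Phi=1/(m!\,n!)$. Just before the final guess, $p/\Phi$ is the probability of success given correct advice. We track this ratio.

Suppose a row is met while $j'$ columns are open, and let $q$ be the number of untouched rows of its type just before the meeting. At most $Q$ rows are ever met, so (G2) gives
$$q\ge\tfrac34m2^{-j'}-Q\ge m2^{-j'-1}\ge\Lambda^7/2. \tag{11}$$
Likewise, $q\ge n2^{-i'-1}\ge\Lambda^7/2$ for a column met while $i'$ rows are open. Each meeting divides $\Phi$ by $q$. The ratio $p/\Phi$ therefore changes as follows.

- Meeting a line of $K$ multiplies it by $q$.
- Meeting another line multiplies it by at least $q/(q+2L)$, since fewer than $2L$ unused names belong to waiting lines. These factors have product at least $(1-4\Lambda^{-6})^{2Q}\ge1/2$.
- Guessing the name of a line of $K$ multiplies it by at least $1/(6Q)$.
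- Each coin multiplies it by $1/2$.
- Guessing subsets during an opening leaves it unchanged, because $p$ and $\Phi$ are divided by the same product of binomial coefficients.

Let $K$ consist of $i$ rows and $j$ columns. Each of the $ij$ cells spanned by $K$ accounts for at most one factor $1/2$. If one of its lines was open when the other was met, it contributes to one exponent $j'$ or $i'$, and no coin is tossed for it. Otherwise it contributes to no exponent and costs at most one coin. No other cells cost coins. The success probability given correct advice is thus at least
$$\frac{1}{2\,m!\,n!}\cdot\frac{m^i\,n^j\,2^{-ij}}{(12Q)^{i+j}}. \tag{12}$$
Since $i=\alpha$ or $j=\beta$,
$$m^in^j2^{-ij}\ge2^{\beta i+\alpha j-ij}=2^{\alpha\beta-(\alpha-i)(\beta-j)}=2^{\alpha\beta}.$$
The advice and the factor $2(12Q)^{i+j}$ together cost $2^{O(L\log\Lambda)}$. □

### 4.5 Counting the Copies

**Proof of Theorem 4.1:** By Lemma 4.3, the classes in which fewer than half of the members are good contain at most a fraction $2^{-\Lambda}$ of all matrices. By (G1), every other class has at least $m!\,n!/2$ good members. Their descents end at leaves of the same class, so Lemma 4.6 gives at least $2^{\alpha\beta-O(L\log\Lambda)}$ such leaves. Finally, $\alpha\beta=\log m\log n-O(L\log\Lambda)$. □

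**Corollary 4.1** *For $1\le m\le n$ and $n\ge4$,*
$$\log R(m,n)=\log m\log n+O(\log n\log\log n).$$

**Proof:** The upper bound is Theorem 3.1. For $m<4L+4$, the lower bound follows from $R(m,n)\ge1$. Otherwise take $\Lambda=L$ in Theorem 4.1. Its bound applies to at least $2^{mn-1}/(m!\,n!)$ classes, which by Lemma 2.1 is at least one eighth of all classes. □

The lower bound also holds under side constraints, provided that the feasible set is not too small.

**Corollary 4.2** *Let $\mathcal F$ be a $G$-invariant set of at least $2^{mn-k}$ matrices, where $k\ge0$ is an integer. Enumerate $\mathcal F$ using the branchings of Section 2.2, pruning only nodes that have no completion in $\mathcal F$. Then all but a fraction $1/n$ of the members of $\mathcal F$ are isomorphic to at least $2^{\log m\log n-c\log n\log(k+L)}$ of the solutions generated.*

**Proof:** Complete the tree below the pruned nodes by ordinary branching. This adds no leaf in $\mathcal F$. Apply Theorem 4.1 with $\Lambda=k+L$. □

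For square matrices this gives $n^{(1-o(1))\log n}$ copies whenever $k=n^{o(1)}$.

## 5 Orbital Branching and Graphs

Now let the variables be indexed by the unordered pairs from $n$ vertices, with $G=S^n$. Lines are vertices, cells are pairs, and any two lines cross. The word "parallel" no longer imposes a restriction. Orbital branching trees are defined as in Section 2.2, and $R(n)$ denotes their least redundancy ratio. Here it suffices to process the vertices one after another, in the spirit of the row-sorting constraints of [6].

**Theorem 5.1** *For $n\ge4$,*
$$\log R(n)=\tfrac12\log^2n+O(\log n\log\log n).$$
*Moreover, for every orbital branching tree and every integer $\Lambda\ge L$, all but a fraction $2^{-\Lambda}$ of the labelled graphs are isomorphic to at least $2^{\frac12\log^2n-O(\log n\log\Lambda)}$ leaves.*

**Proof:** We may assume that $n$ is large.

*Upper bound.* Process the vertices as in Section 3, removing each vertex from its twin class before processing it. The same weights show that the number of leaves is $2^{\binom n2}\,\mathbb E[s_1\cdots s_n]/n!$.

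Let $\alpha=\lfloor\log(n/L^7)\rfloor$. Give every vertex a fair bit in each round, and let $\mu_t$ be the largest multiplicity among the strings after $t$ rounds. The first $\alpha+2L$ rounds contribute at most $\mu_0\cdots\mu_{\alpha-1}\mu_\alpha^{2L}$. This quantity is always at most $n^{3L}$. Except with probability $2n\exp(-L^7/3)$, we have $\mu_t\le2n2^{-t}$ for all $t\le\alpha$. Its expectation is therefore at most $2^{\frac12\log^2n+O(L\log L)}$.

The later rounds contribute at most the number of permutations that preserve the bits from rounds $\alpha+1,\ldots,\alpha+2L$. This number is independent of $\mu_0,\ldots,\mu_\alpha$, and has expectation at most 2 by (4).

*Lower bound.* Follow Section 4 with $m=n$ and the following changes.

1. A permutation moving $i$ vertices moves at least $i(n-2)/2$ cells. The sum in Lemma 2.1 is then at most $\sum_{i\ge1}(n2^{-(n-2)/4})^i$. This classical estimate [8] gives (G1), and shows that there are $(1+o(1))2^{\binom n2}/n!$ classes.

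2. In (G2), prescribe the adjacencies to any $i\le\alpha$ vertices, and count among the other vertices. The mean is $(n-i)2^{-i}$, so each condition fails with probability $\exp(-\Omega(\Lambda^7))$.

3. In Lemma 4.2, allow any injective $\sigma$ in (a), and discard any family (b) in which some $u$ equals $f(v)$. The families used in the proof are not discarded, because $\ell(u)<\ell(v)\le\ell(f(v))$. Statement (8) now concerns two disjoint sets of $k$ vertices, and the sets used are disjoint because $\ell(u_j)<\ell(v_i)$.

4. In the same lemma, a cell $uv$ spanned by $U_t$ may now be moved by no element of $\operatorname{stab}(P_t)$. In that case $\{u,v\}$ is a vertex orbit. Such cells are disjoint, so they add at most $|U_t|$ to the count.

5. Stop when $|K|=\alpha$. The type of a vertex is its adjacency to the open vertices.

The remaining arguments are unchanged. In particular, each of the $\binom\alpha2$ cells spanned by $K$ accounts for at most one factor $1/2$. The bound (12) becomes
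$$\frac1{2\,n!}\cdot\frac{n^\alpha\,2^{-\binom\alpha2}}{(12Q)^\alpha}\ \ge\ \frac{2^{\alpha^2/2-O(L\log\Lambda)}}{n!}.$$
Both lower bounds now follow as in Section 4.5. □

## 6 Conclusion

With column symmetry alone, the right branching rule lets orbital branching remove every duplicate. For square matrices with row and column symmetry, the best tree built from stabilizer orbits leaves $n^{(1+o(1))\log n}$ copies per class on average. For graphs it leaves $n^{(1/2+o(1))\log n}$. Simple rules that only detect twins attain these exponents.

To improve the leading terms, a method must use something beyond the stabilizer of the current fixings. Isomorphism pruning does so, and removes all duplicates. Our proof does not cover orbital fixing, or additional symmetries that the constraints of a particular subproblem may acquire. Whether orbital fixing can lower the leading terms remains open.

## References

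[1] Anders, M., Brenner, S., Rattan, G.: The complexity of symmetry breaking beyond lex-leader. arXiv:2407.04419 (2024)

[2] Babai, L., Erdős, P., Selkow, S.M.: Random graph isomorphism. SIAM Journal on Computing **9**, 628–635 (1980)

[3] Bendotti, P., Fouilhoux, P., Rottner, C.: Orbitopal fixing for the full (sub-)orbitope and application to the unit commitment problem. Mathematical Programming **186**, 337–372 (2021)

[4] Choi, Y., Szpankowski, W.: Compression of graphical structures: fundamental limits, algorithms, and experiments. IEEE Transactions on Information Theory **58**, 620–638 (2012)

[5] Codish, M., Janota, M., Stuckey, P.J.: Compact partial symmetry breaking for graph search problems. arXiv:2609.21555 (2026)

[6] Codish, M., Miller, A., Prosser, P., Stuckey, P.J.: Breaking symmetries in graph representation. In: Proceedings of IJCAI 2013 (2013)

[7] van Doornmalen, J., Hojny, C.: A unified framework for symmetry handling. arXiv:2211.01295 (2022)

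[8] Erdős, P., Rényi, A.: Asymmetric graphs. Acta Mathematica Academiae Scientiarum Hungaricae **14**, 295–315 (1963)

[9] Flener, P., Frisch, A.M., Hnich, B., Kiziltan, Z., Miguel, I., Pearson, J., Walsh, T.: Breaking row and column symmetries in matrix models. In: CP 2002, *Lecture Notes in Computer Science*, vol. 2470. Springer (2002)

[10] Heule, M.J.H.: Optimal symmetry breaking for graph problems. Mathematics in Computer Science **13**, 533–548 (2019)

[11] Kaibel, V., Peinhardt, M., Pfetsch, M.E.: Orbitopal fixing. Discrete Optimization **8**, 595–610 (2011)

[12] Katsirelos, G., Narodytska, N., Walsh, T.: On the complexity and completeness of static constraints for breaking row and column symmetry. arXiv:1007.0602 (2010)

[13] Margot, F.: Pruning by isomorphism in branch-and-cut. Mathematical Programming **94**, 71–90 (2002)

[14] Morin, P., Mulzer, W., Reddad, T.: Encoding arguments. ACM Computing Surveys **50**(3) (2017)

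[15] Ostrowski, J., Anjos, M.F., Vannelli, A.: Modified orbital branching with applications to orbitopes and to unit commitment. Preprint (October 2012)

[16] Ostrowski, J., Linderoth, J., Rossi, F., Smriglio, S.: Orbital branching. Mathematical Programming **126**, 147–178 (2011)
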